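\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\gap}{Gap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}

\title{On the Optimal Convergence Exponent of Deterministic Matrix-Vector Methods for Bilinearly Coupled Variational Inequalities on $\ell_p$ Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider monotone variational inequalities whose two blocks lie in the unit balls of $\ell_p$ and $\ell_r$, $1\le r\le p\le\infty$, and are coupled by a bilinear form of norm at most one. Only products with the coupling matrix and its transpose are counted. With a fixed metric, the ergodic bound of the proximal point algorithm can grow as a power of the dimension. We replace the metric by an explicit separable proximal term that remembers how far each coordinate has moved. The resulting method has gap $O(1/N)$ after $N$ products. The constant is free of the dimension if $1<r\le p<\infty$, and polylogarithmic in it otherwise. In particular, box-simplex games can be solved at this rate without the entrywise absolute value of the matrix. For $r=1$, a variant of the method improves the exponent from $1$ to $1+1/\max\{p,2\}$. Examples of polynomial dimension show that no deterministic method has a better exponent, for any $p$ and $r$. We also prove, nonconstructively, that the rate $O(1/N)$ is attainable for all pairs of norms with bounded UMD constants.
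\end{abstract}

\section{Introduction}

Many primal-dual methods, such as that of Chambolle and Pock \cite{CP11}, are instances of the \emph{Proximal Point Algorithm} (PPA) in a suitable metric $H$, see \cite{GHY14}. Gu and Yang \cite{GY19} found the exact ergodic rate of the relaxed PPA for monotone variational inequalities. Their bound is of order $\|w-w_0\|_H^2/N$, and it cannot be improved for that algorithm. It leaves open whether the quadratic term reflects the difficulty of the problem. On a box or an $\ell_p$ ball, this term can be as large as a power of the dimension for every metric of the usual primal-dual form.

The standard test case is a bilinear coupling $y^TAx$ of the unit balls of $\ell_p^n$ and $\ell_r^m$, where the cost is the number of products with $A$ and $A^T$. For $p,r\le2$, strongly convex Bregman kernels give the rate $O(1/N)$, with logarithmic factors for $\ell_1$ \cite{Nem04,Nes05}. The Banach space version of the Chambolle--Pock method \cite{HH14} needs the same convexity. For $(p,r)=(2,1)$ and $(1,1)$, Karmarkar, O'Carroll and Sidford \cite{KOS26} obtained $N^{-3/2}$ up to logarithms, which matches the lower bounds of Kornowski and Shamir \cite{KS25}. Faster rates on $\ell_1$ balls hold when $A$ is measured in the Euclidean norm instead \cite{Log26}.

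Less is known for $p>2$, where every strongly convex kernel has a range that grows as a power of the dimension. If also $r\ge2$, Grothendieck's theorem yields a good diagonal metric depending on $A$, see \cite{Pis12}. If $r<2<p$, a good metric need not exist. Sherman \cite{She17} overcame this for box-simplex games, $(p,r)=(\infty,1)$, by area convexity, and Jambulapati and Tian \cite{JT23} sharpened his bound to $O(\ln m/N)$. Their kernel is built from the entrywise absolute value $|A|$, and their methods also multiply by $|A|$. Whether the analogous access can be avoided in box-spectraplex games is asked in \cite{JT23}.

This paper determines the optimal exponent for all $1\le r\le p\le\infty$. Let $\varepsilon^*(N)$ be the smallest gap that a deterministic method can guarantee with $N$ pairs of products when the coupling has norm at most one. We prove that, once $m$ and $n$ exceed a polynomial in $N$,
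\begin{equation}\label{main}
\varepsilon^*(N)\asymp N^{-\alpha},\qquad
\alpha=\begin{cases}1,&r>1,\\ 1+1/\max\{p,2\},&r=1.\end{cases}
\end{equation}
If $1<r\le p<\infty$, the implied constants depend only on $p$ and $r$. Otherwise the upper bound contains at most three logarithms of the dimensions. The upper bounds hold in every dimension, and they allow any known constraints and any known continuous monotone term. To our knowledge, the rate $1/N$ from products alone is new for $r<2<p$, including box-simplex games, and so is the rate $N^{-1-1/p}$ for $r=1$ and $2<p<\infty$. We also show that the rate $1/N$ is attainable for all norms with bounded UMD (unconditional martingale difference) constants. This answers the question of \cite{JT23} for the number of products, though not for the running time.

The main idea is to control the accumulated squared displacement of each coordinate, rather than the norm of each step. Grothendieck's inequality bounds the total error of the explicit treatment of $A$ by exactly these quantities. Several ingredients are borrowed. The proximal term comes from Burkholder's method for martingale inequalities, and for $p\ge2$ it is derived from his function \cite{Bur88}. Pathwise forms of such inequalities appear in \cite{BS15}, and Foster, Rakhlin and Sridharan \cite{FRS17,FRS18} brought Burkholder functions and UMD spaces to online learning. Coordinatewise adaptive metrics go back to \cite{DHS11}, and are driven by the movement of the iterates in \cite{ENV21}. Our two-step scheme follows Tseng \cite{Tse00}. For $r=1$, we take from \cite{KOS26} the idea of learning a model of $A$ during the run, and the step size rule is in the spirit of \cite{MS10}.

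Section~2 presents the problem and the algorithm. Section~3 defines the worst case performance and proves the basic inequality for the proximal term. Examples that bound $\varepsilon^*(N)$ from below are built in Section~4, and the matching rates are proved in Section~5. Section~6 lists what remains open.

\section{Conceptual PPA with memory}

Write $B_p^n$ for the unit ball of $\|\cdot\|_p$ in $\R^n$, $p'$ for the conjugate exponent, and $\bar p=\max\{p,2\}$. Let $\Omega\subseteq B_p^n\times B_r^m$ be closed and convex with $0\in\Omega$. Let $G$ be a continuous monotone mapping on $\R^{n+m}$ and $A\in\R^{m\times n}$. For $w=(x,y)$ put
\[
F(w)=G(w)+Jw,\qquad Jw=(A^Ty,\,-Ax).
\]
The problem is to find $w^*\in\Omega$ with
\begin{equation}\label{VI}
(w-w^*)^TF(w^*)\ge0,\quad\forall w\in\Omega.
\end{equation}
Any continuous variational inequality on a nonempty compact convex set has a solution \cite{FP03}. The accuracy of a point $\bar w$ and the size of $A$ are measured by
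\[
\gap(\bar w)=\max_{w\in\Omega}\ (\bar w-w)^TF(w),\qquad
\|A\|=\max\{y^TAx: x\in B_p^n,\ y\in B_r^m\}.
\]
If $G$ is constant and $\Omega$ is a product, \eqref{VI} is a matrix game and $\gap$ is its duality gap.

The relaxed PPA solves a variational inequality for $F(\cdot)+H(\cdot-w_k)$ to obtain $\tilde w_k$, and then sets $w_{k+1}=w_k+\lambda(\tilde w_k-w_k)$. We recall its exact rate for comparison.

\begin{theorem}[\cite{GY19}]\label{thm:GY}
If $H$ is symmetric positive definite and $0<\lambda<2$, the mean $\bar w$ of $\tilde w_0,\dots,\tilde w_N$ satisfies
$(\bar w-w)^TF(w)\le\|w-w_0\|_H^2/(2\lambda N+4)$ for all $w\in\Omega$. The factor is best possible over all monotone variational inequalities.
\end{theorem}

The usual choice that makes the step explicit in $A$ is
$H=\bigl(\begin{smallmatrix}H_1&-A^T\\-A&H_2\end{smallmatrix}\bigr)$.
Take $p>2$, $r=p'$, $A=I$ and $\Omega=B_p^n\times B_r^n$, so that $\|A\|=1$. Then $H\succ0$ forces $H_2\succ H_1^{-1}$. Averaging over all $x\in\{\pm n^{-1/p}\}^n$ and all coordinate vectors $y$ gives
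\[
\max_{w\in\Omega}\|w\|_H^2\ge n^{-2/p}\tr H_1+n^{-1}\tr H_1^{-1}\ge2n^{1/2-1/p}.
\]
Thus no such metric removes the dimension from Theorem~\ref{thm:GY}.

We replace $H(\cdot-w_k)$ as follows. For $1<p<\infty$ let $\kappa_p=2\max\{p,p'\}\ge4$. For $t\in\R$ and $s\ge0$ define
\[
U_p(t,s)=\begin{cases}
2\kappa_p^{-p}\,\bigl((p-1)|t|-s\bigr)(|t|+s)^{p-1},&p\ge2,\\[2pt]
|t|^p-\frac{p-1}{2}(t^2+s^2)^{p/2},&p<2.
\end{cases}
\]
Its partial derivative in $t$ is the continuous function
\[
V_p(t,s)=\begin{cases}
2p(p-1)\kappa_p^{-p}\;t\,(|t|+s)^{p-2},&p\ge2,\\[2pt]
p\,t\,\bigl(|t|^{p-2}-\frac{p-1}{2}(t^2+s^2)^{p/2-1}\bigr),&p<2,
\end{cases}
\]
where $V_p(0,s)=0$.

Suppose that each coordinate $j$ of $\R^d$ is assigned an exponent $p_j\in(1,\infty)$. A \emph{state} consists of a point $z\in\R^d$ and a memory $s\in\R^d_+$. Its proximal term is the mapping $\mathcal H_{z,s}$ with components
\[
\mathcal H_{z,s}(v)_j=V_{p_j}\Bigl(v_j,\sqrt{s_j^2+(v_j-z_j)^2}\Bigr)-V_{p_j}(z_j,s_j).
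\]
Given a continuous monotone mapping $P$ and a nonempty compact convex set $C$, the \emph{move with data} $(P,C)$ replaces $(z,s)$ by $(z^+,s^+)$, where $z^+\in C$ and
\begin{equation}\label{move}
(v-z^+)^T\bigl[P(z^+)+\mathcal H_{z,s}(z^+)\bigr]\ge0\quad\forall v\in C,
\qquad s_j^+=\sqrt{s_j^2+(z_j^+-z_j)^2}.
\end{equation}
By Lemma~\ref{lem:scalar}(c) below, $\mathcal H_{z,s}$ is the gradient of a separable, strictly convex function. Hence $z^+$ exists and is unique.

Algorithm~\ref{alg} assigns the exponent $p$ to the coordinates of $x$ and $r$ to those of $y$, where $1<p,r<\infty$. It starts at $w_0=0$ with memory $s=(s^x,s^y)=0$. Iteration $k$ uses a step size $\gamma_k\ge0$ and a known matrix $A_k$, with $J_kw=(A_k^Ty,-A_kx)$. In the basic version $A_k=0$.

\begin{algorithm}
\caption{Iteration $k$ of the conceptual PPA with memory}\label{alg}
\smallskip
\textbf{PPA step:} go from $w_k$ to $\tilde w_k$ by the move \eqref{move} with $C=\Omega$ and
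\[
P(v)=\gamma_k\bigl[G(v)+Jw_k+J_k(v-w_k)\bigr].
\]
\textbf{Correction step:} go from $\tilde w_k$ to $w_{k+1}$ by the move \eqref{move} with $C=\Omega$ and the constant mapping
\[
P(v)=c_k:=\gamma_k(J-J_k)(\tilde w_k-w_k).
\]
\end{algorithm}

As usual for the PPA, the subproblems are assumed to be solved exactly. If $A_k=0$, $G$ is constant and $\Omega$ is a product of balls, they reduce to monotone scalar equations with at most one multiplier per block. After $N$ iterations the output is
\[
\bar w_N=\sum_{k=0}^{N-1}\gamma_k\tilde w_k\Big/\sum_{k=0}^{N-1}\gamma_k .
\]

\section{Performance estimation}

A \emph{call} is one evaluation of $w\mapsto Jw$, that is, one product with $A$ and one with $A^T$. A method knows $\Omega$ and $G$, makes calls at adaptively chosen points of $\R^{n+m}$, and returns $\bar w\in\Omega$. For given $p,r,n,m$ we set
\[
\varepsilon^*(N)=\inf_{\substack{\text{deterministic methods}\\ \text{with at most $N$ calls}}}\ \
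\sup_{\Omega,\ G,\ \|A\|\le1}\ \gap(\bar w).
\]
The blocks can be exchanged, so $r\le p$ is no restriction. Since $w_0=0$, $N$ iterations of Algorithm~\ref{alg} need only the $2N$ calls at $\tilde w_0,w_1,\dots,\tilde w_{N-1},w_N$.

\subsection{Homogeneity and translation}\label{sec:hom}
Suppose that the balls have radii $R_x,R_y$ and that $\|A\|\le L$. With $\Lambda=\operatorname{diag}(R_xI,R_yI)$, the mapping $\Lambda F(\Lambda\,\cdot)/(LR_xR_y)$ on $\Lambda^{-1}\Omega$ is of the normalized form. All bounds on the gap are therefore multiplied by $LR_xR_y$.

If $0\notin\Omega$, as for a simplex, we translate a point $w_0\in\Omega$ to the origin and add the constant $Jw_0$ to $G$. This costs one call and at most doubles the radii.

\subsection{The exponents $1$ and $\infty$}\label{sec:end}
Let $\ell=\max\{2,\ln n\}$. On $\R^n$ we have
\[
\|x\|_\infty\le\|x\|_\ell\le\e\|x\|_\infty,\qquad
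\|x\|_{\ell'}\le\|x\|_1\le\e\|x\|_{\ell'}.
\]
Thus $p=\infty$ can be replaced by $\ell$ at the cost of a factor $\e$ in $R_x$, and $p=1$ by $\ell'$ at the cost of a factor $\e$ in $L$. Accordingly, we define
\[
\nu_x=\begin{cases}\max\{p,p'\},&1<p<\infty,\\ \e\max\{2,\ln n\},&p\in\{1,\infty\},\end{cases}
\]
and we define $\nu_y$ in the same way from $r$ and $m$.

\subsection{The basic inequality}

\begin{lemma}\label{lem:scalar}
Let $1<p<\infty$, $t\in\R$ and $s\ge0$. Then
\begin{enumerate}
\item[(a)] $U_p(t,s)\le|t|^p-(s/\kappa_p)^p$;
\item[(b)] $U_p\bigl(t+d,\sqrt{s^2+d^2}\bigr)\ge U_p(t,s)+V_p(t,s)\,d$ for all $d\in\R$;
\item[(c)] $d\mapsto V_p\bigl(t+d,\sqrt{s^2+d^2}\bigr)$ is continuous and strictly increasing.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p<2$, (a) follows from $\kappa_p^{-p}\le\kappa_p^{-1}\le(p-1)/2$. For $p\ge2$, put $R=|t|+s$. Since $\kappa_p=2p$ and $ab^{p-1}\le a^p+b^p$ for $a,b\ge0$,
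\[
\kappa_p^p\,U_p(t,s)=2p|t|R^{p-1}-2R^p\le(2p|t|)^p-R^p\le\kappa_p^p|t|^p-s^p.
\]

For (b) and (c), write $\tau=|t+d|$ and $\sigma=\sqrt{s^2+d^2}$, and let primes on functions denote derivatives in $d$. In (b) we may assume $s>0$ by continuity. The left side $\chi(d)$ is then continuously differentiable, with $\chi'(0)=V_p(t,s)$. It suffices to show that $\chi''\ge0$ for $d\ne-t$.

Case (i): $p\ge2$. Let $R=\tau+\sigma$, so that $\chi$ is a positive multiple of $p\tau R^{p-1}-R^p$. The derivative of this expression is $p(p-1)\tau R^{p-2}R'-pR^{p-1}\sigma'$. Using $(\tau'-\sigma')R'=1-(\sigma')^2=\sigma\sigma''$, we find that its second derivative is
\[
p(p-2)\bigl[R^{p-1}\sigma''+(p-1)\tau R^{p-3}(R')^2\bigr]\ge0.
\]
The function in (c) is a positive multiple of $(t+d)R^{p-2}$. As $\sigma$ is $1$-Lipschitz, $R$ is nondecreasing for $d\ge-t$ and nonincreasing for $d\le-t$. Also $R>0$ for $d\neq-t$. This gives (c).

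Case (ii): $p<2$. Let $R=\sqrt{\tau^2+\sigma^2}\ge\tau$, so that $RR'=t+2d$. For $d\ne-t$,
\[
(R^p)''=2pR^{p-2}+p(p-2)R^{p-4}(t+2d)^2\le2p\tau^{p-2}.
\]
Hence $\chi''=p(p-1)\tau^{p-2}-\frac{p-1}2(R^p)''\ge0$. For $d\neq -t$, the function in (c) has derivative
\[
p(p-1)\Bigl[\tau^{p-2}-\tfrac12R^{p-2}+\tfrac{2-p}{2}(t+d)(t+2d)R^{p-4}\Bigr].
\]
Since $(t+d)(t+2d)\ge-d^2/4\ge-R^2/4$, the bracket is at least $\tau^{p-2}-\frac58R^{p-2}>0$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $(z_i,s_i)$, $i=1,\dots,M$, be obtained from $(z_0,s_0)=(0,0)$ by successive moves with arbitrary data $(P_i,C_i)$. Then, for every $v\in\bigcap_iC_i$,
\begin{equation}\label{basic}
\sum_{i=1}^M(z_i-v)^TP_i(z_i)\le\sum_j\Bigl[\,|v_j|^{p_j}-\bigl(s_{M,j}/\kappa_{p_j}\bigr)^{p_j}\Bigr],
\end{equation}
where $s_{M,j}^2=\sum_{i=1}^M(z_{i,j}-z_{i-1,j})^2$.
\end{lemma}

\begin{proof}
Consider the affine functions
\[
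T_i(v)=\sum_j\bigl[U_{p_j}(z_{i,j},s_{i,j})+V_{p_j}(z_{i,j},s_{i,j})(v_j-z_{i,j})\bigr].
\]
The difference $T_i-T_{i-1}$ has gradient $\mathcal H_{z_{i-1},s_{i-1}}(z_i)$, and it is nonnegative at $z_i$ by Lemma~\ref{lem:scalar}(b). Therefore \eqref{move} gives
\[
(z_i-v)^TP_i(z_i)\le(v-z_i)^T\mathcal H_{z_{i-1},s_{i-1}}(z_i)\le T_i(v)-T_{i-1}(v).
\]
Since $T_0=0$, the left side of \eqref{basic} is at most $T_M(v)$. By Lemma~\ref{lem:scalar}(b) again,
\[
T_M(v)\le\sum_jU_{p_j}\Bigl(v_j,\sqrt{s_{M,j}^2+(v_j-z_{M,j})^2}\Bigr),
\]
and Lemma~\ref{lem:scalar}(a) completes the proof.
\end{proof}

In \eqref{basic} the sum over the moves is taken inside each coordinate, before the power $p_j$ is applied. For $p>2$, a uniformly convex Bregman kernel gives instead the negative term $\sum_i\|z_i-z_{i-1}\|_p^p$, which can be much smaller than $\|s_M\|_p^p$.

\section{A lower bound for $\varepsilon^*(N)$}

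The examples below are matrix games on the full balls. They use a bidiagonal chain that is revealed one link per call, as in \cite{Nem92,KS25}. For $r>1$ we need the following form of Dvoretzky's theorem \cite{FLM77}. For $1\le t<\infty$ there is $C_t$ such that, whenever $n\ge C_td^{\max\{1,t/2\}}$, some linear map $\iota:\R^d\to\R^n$ satisfies
\begin{equation}\label{dvo}
\tfrac12\|h\|_2\le\|\iota h\|_t\le\|h\|_2,\quad\forall h\in\R^d.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $1\le r\le p\le\infty$, $N\ge1$, and let $\alpha$ be as in \eqref{main}. Suppose that $m,n\ge2(N+1)^2$ if $r=1$, and that $m,n\ge C_{p,r}N^{\max\{1,r'/2\}}$ if $r>1$, where $C_{p,r}$ is a sufficiently large constant. Then
\[
\varepsilon^*(N)\ge\tfrac18(N+1)^{-\alpha}.
\]
The bound holds already for $\Omega=B_p^n\times B_r^m$ and constant $G$.
\end{theorem}

\begin{proof}
Fix a deterministic method and put $D=N+1$. Denote its query points by $(x_t,y_t)$, $t\le N$, and the first block of its output by $x_D$. We will choose $u_1,\dots,u_D\in\R^n$ and $v_1,\dots,v_D\in\R^m$ such that
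\begin{equation}\label{orth}
u_k\perp x_1,\dots,x_k,\qquad v_k\perp y_1,\dots,y_{k-1},
\end{equation}
and, for constants $a,b>0$ fixed in advance,
\begin{equation}\label{HB}
a\Bigl|\sum_kh_k\Bigr|\le\Bigl\|\sum_kh_ku_k\Bigr\|_{p'},\qquad
b\Bigl|\sum_kh_k\Bigr|\le\Bigl\|\sum_kh_kv_k\Bigr\|_{r'},\qquad\forall h\in\R^D.
\end{equation}
With $u_0=0$, the example is
\[
A=\frac12\sum_{k=1}^Dv_k(u_k-u_{k-1})^T,\qquad G\equiv\Bigl(0,\frac a2v_1\Bigr).
\]

The vector $v_1$ is chosen before the method starts. The vector $u_t$ is chosen once $x_t$ is known, and $v_{t+1}$ once $y_t$ is known. This is consistent, because \eqref{orth} gives
\[
Ax_t=\frac12\sum_{k<t}(u_k^Tx_t)(v_k-v_{k+1}),\qquad
A^Ty_t=\frac12\sum_{k\le t}(v_k^Ty_t)(u_k-u_{k-1}),
\]
so the answer to call $t$ involves only vectors that are already chosen.

By \eqref{HB} and the Hahn--Banach theorem, there are $x^\circ\in B_p^n$ and $y^\circ\in B_r^m$ with $u_k^Tx^\circ=a$ and $v_k^Ty^\circ=b$ for all $k$. Then $Ax^\circ=\frac a2v_1$ and $A^Ty^\circ=\frac b2u_D$. At $w=(x^\circ,-y^\circ)$ we have $F(w)=(-\frac b2u_D,0)$, and hence
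\[
\gap(\bar w)\ge-\frac b2u_D^T(x_D-x^\circ)=\frac{ab}2.
\]
It remains to choose the vectors so that \eqref{orth}, \eqref{HB} and $\|A\|\le1$ hold.

Case (i): $r>1$. Take $\iota$ from \eqref{dvo} with $d=2D$ and $t=p'$. Let $u_k=\iota\hat u_k$, where $\hat u_k\in\R^{2D}$ is a Euclidean unit vector orthogonal to $\hat u_1,\dots,\hat u_{k-1}$ and to $\iota^Tx_1,\dots,\iota^Tx_k$. Choose $v_k$ likewise, with $t=r'$. Then \eqref{HB} holds with $a=b=1/(2\sqrt D)$. Moreover, $\sum_k(u_k^Tx)^2\le\|\iota^Tx\|_2^2\le\|x\|_p^2$, and similarly $\sum_k(v_k^Ty)^2\le\|y\|_r^2$. The Cauchy--Schwarz inequality gives $\|A\|\le1$. The gap is at least $1/(8D)$.

Case (ii): $r=1$, $p\ge2$. Reserve $D$ disjoint groups of $D+1$ coordinates in each space. Choose $u_k$ and $v_k$ supported on the $k$th groups, satisfying \eqref{orth} and $\|u_k\|_{p'}=\|v_k\|_\infty=1$. Then \eqref{HB} holds with $a=D^{-1/p}$ and $b=1/D$. Every row of $A$ lies in $B_{p'}^n$, so $\|A\|\le1$. The gap is at least $\frac12D^{-1-1/p}$.

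Case (iii): $r=1$, $p<2$. Choose $v_k$ as in Case (ii). Let $u_k=n^{-1/p'}\hat u_k$, where $\hat u_k$ is a vertex of the polytope
\[
\{u\in[-1,1]^n:\ u\perp x_1,\dots,x_k,\hat u_1,\dots,\hat u_{k-1}\}.
\]
Again $\|u_k\|_{p'}\le1$, so $\|A\|\le1$. The polytope has fewer than $2D\le n/2$ equality constraints, so at least $n/2$ entries of $\hat u_k$ are $\pm1$. As the $\hat u_k$ are orthogonal and $p'\ge2$,
\[
\Bigl\|\sum_kh_ku_k\Bigr\|_{p'}\ge n^{-1/2}\Bigl\|\sum_kh_k\hat u_k\Bigr\|_2\ge\frac{\|h\|_2}{\sqrt2}.
\]
Thus we may take $a=(2D)^{-1/2}$ and $b=1/D$. The gap is at least $(2D)^{-3/2}$.
\end{proof}

\section{Optimal ergodic sublinear convergence rates}

Write the two displacements in iteration $k$ of Algorithm~\ref{alg} as
\[
\tilde w_k-w_k=(\xi_k,\eta_k),\qquad w_{k+1}-\tilde w_k=(\xi_k',\eta_k').
\]
The error accumulated in $K$ iterations is
\begin{equation}\label{err}
E_K=-\sum_{k<K}(w_{k+1}-\tilde w_k)^Tc_k
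=\sum_{k<K}\gamma_k\bigl[(\eta_k')^T(A-A_k)\xi_k-\eta_k^T(A-A_k)\xi_k'\bigr].
\end{equation}
The next lemma shows that this error only has to be bounded while the memory is small.

\begin{lemma}\label{lem:boot}
Run $N$ iterations of Algorithm~\ref{alg} with exponents $1<p,r<\infty$, where $0\in\Omega\subseteq B_p^n\times B_r^m$. Suppose that $E_K\le1$ for every $K\le N$ such that the memory after $K$ iterations satisfies
\begin{equation}\label{small}
\|s^x\|_p\le4\kappa_p,\qquad\|s^y\|_r\le4\kappa_r.
\end{equation}
Then \eqref{small} holds for all $K\le N$, and
$\sum_{k<N}\gamma_k(\tilde w_k-w)^TF(w)\le3$ for all $w\in\Omega$.
\end{lemma}

\begin{proof}
The mapping in the PPA step has the value $\gamma_kF(\tilde w_k)-c_k$ at $\tilde w_k$. Hence the two moves of iteration $k$ contribute
\[
\gamma_k(\tilde w_k-w)^TF(\tilde w_k)+(w_{k+1}-\tilde w_k)^Tc_k
\]
to the left side of \eqref{basic} with $v=w$. By Lemma~\ref{lem:basic} and the monotonicity of $F$,
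\begin{equation}\label{key}
\sum_{k<K}\gamma_k(\tilde w_k-w)^TF(w)\le2-a_K^p-b_K^r+E_K,\quad\forall w\in\Omega,
\end{equation}
where $a_K=\|s^x\|_p/\kappa_p$ and $b_K=\|s^y\|_r/\kappa_r$ are evaluated after $K$ iterations.

We show by induction that $a_K,b_K\le3$. This is clear for $K=0$. A move raises $\|s^x\|_p$ by at most the $\ell_p$ norm of its displacement in $x$, which is at most $2$. Since $\kappa_p\ge4$, the hypothesis $a_{K-1}\le3$ gives $a_K\le4$, and likewise $b_K\le4$. So \eqref{small} holds, and $E_K\le1$. At a solution $w=w^*$ of \eqref{VI}, the left side of \eqref{key} is nonnegative. Thus $a_K^p+b_K^r\le3$, which completes the induction. The last assertion now follows from \eqref{key} with $K=N$.
\end{proof}

\subsection{The rate $1/N$ for all exponents}

We use Grothendieck's inequality, see \cite{Pis12}. There is a constant $K_G<2$ such that, for every real matrix $(q_{ij})$ and all vectors $\phi_i,\psi_j$ in a Euclidean unit ball,
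\begin{equation}\label{groth}
\sum_{i,j}q_{ij}\,\phi_i^T\psi_j\le K_G\max_{\epsilon_i,\epsilon_j'\in\{\pm1\}}\sum_{i,j}q_{ij}\epsilon_i\epsilon_j'.
\end{equation}

\begin{theorem}\label{thm:all}
Let $1<p,r<\infty$ and $\|A\|\le1$. Run Algorithm~\ref{alg} with $A_k=0$ and $\gamma_k=\gamma:=1/(32\kappa_p\kappa_r)$. Then, for every $N\ge1$,
\[
\gap(\bar w_N)\le\frac{384\,\nu_x\nu_y}{N}.
\]
After the replacement in Section~\ref{sec:end}, the same bound holds for all $p,r\in[1,\infty]$.
\end{theorem}

\begin{proof}
Let $s$ be the memory after $K$ iterations, and suppose that \eqref{small} holds. The vectors
\[
(\xi_{k,j},\,\xi_{k,j}')_{k<K}\in\R^{2K}\qquad\text{and}\qquad(\eta_{k,i}',\,-\eta_{k,i})_{k<K}\in\R^{2K}
\]
have Euclidean norms $s_j^x$ and $s_i^y$. Write them as $s_j^x\psi_j$ and $s_i^y\phi_i$ with unit vectors $\psi_j$ and $\phi_i$. By \eqref{err} and \eqref{groth},
\[
E_K=\gamma\sum_{i,j}s_i^yA_{ij}s_j^x\;\phi_i^T\psi_j
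\le\gamma K_G\|A\|\,\|s^x\|_p\|s^y\|_r\le32\gamma\kappa_p\kappa_r=1.
\]
Lemma~\ref{lem:boot} gives $\gap(\bar w_N)\le3/(\gamma N)=384\nu_x\nu_y/N$. The last assertion follows from Sections~\ref{sec:hom} and~\ref{sec:end}.
\end{proof}

For box-simplex games this gives the gap $O(\|A\|\ln n\ln m/N)$ from products with $A$ and $A^T$ alone. The bound of \cite{JT23}, which also uses $|A|$, is smaller by the factor $\ln n$.

\subsection{A faster rate when $r=1$}

Let $r=1$ and $1<p<\infty$. Then $\|A\|\le1$ means that every row of $A$ lies in $B_{p'}^n$, and the rows can be learned separately. Fix $N$ and let $\hat r$ be the conjugate exponent of $\max\{2,\ln m\}$. Since $B_1^m\subseteq B_{\hat r}^m$, we can run Algorithm~\ref{alg} with the exponents $p$ and $\hat r$. The matrices $A_k$ and the step sizes are chosen as follows.

\medskip\noindent
\emph{Matrices.} Each row of $A_k$ is the point of a separate state in $\R^n$, with all exponents equal to $p'$, starting from $(0,0)$. After iteration $k$, row $i$ of $A_{k+1}$ is obtained from row $i$ of $A_k$ by the move with $P=0$ and
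\[
C=\bigl\{h\in B_{p'}^n:\ h^T\xi_k=(A\xi_k)_i,\ \ h^T\xi_k'=(A\xi_k')_i\bigr\}.
\]
These sets are known from the calls at $w_k,\tilde w_k,w_{k+1}$.

\medskip\noindent
\emph{Step sizes.} In terms of the memory of Algorithm~\ref{alg}, define
\[
\sigma=\frac{s^x}{4\kappa_p},\qquad
\tau=\frac{s^y}{4\e\kappa_{\hat r}},\qquad
\Theta=\|\sigma\|_p^p+\|\tau\|_1,\qquad\text{and let}\quad
\gamma=\frac{N^{1/\bar p}}{500\,\kappa_p^2\kappa_{\hat r}}.
\]
Take $\gamma_k=\gamma$ if the resulting PPA step raises $\Theta$ by at most $4/N$. Otherwise take $\gamma_k\in(0,\gamma)$ such that the PPA step raises $\Theta$ by exactly $4/N$.

Such a value exists. Indeed, $\tilde w_k$ is the unique solution of a variational inequality on a compact set whose mapping is jointly continuous in the point and $\gamma_k$. It is therefore continuous in $\gamma_k$, and it equals $w_k$ for $\gamma_k=0$. Finding $\gamma_k$ requires no calls.

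\begin{theorem}\label{thm:fast}
Let $r=1$, $1<p<\infty$ and $\|A\|\le1$. With the above choices,
\[
\gap(\bar w_N)\le\frac{9000\,\nu_x^2\nu_y}{N^{1+1/\bar p}}.
\]
After the replacement of $p$ in Section~\ref{sec:end}, the same bound holds for $p=1$.
\end{theorem}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:boot} for the exponents $p,\hat r$. Fix $K\le N$ for which \eqref{small} holds, and let $\sigma,\tau$ denote the values after $K$ iterations. Then $\|\sigma\|_p\le1$ and $\|\tau\|_1\le1$. Let $\theta_k$ and $\theta_k'$ be the increases of $\Theta$ in the two moves of iteration $k$, so that
\begin{equation}\label{theta}
\theta_k\le4/N,\qquad\sum_{k<K}(\theta_k+\theta_k')\le2.
\end{equation}

Let $v_{k,i}\in\R^n$ be row $i$ of $(A_{k+1}-A_k)/\kappa_p$. Row $i$ of $A$ lies in all the sets $C$ used for that row. Since $\kappa_{p'}=\kappa_p$, Lemma~\ref{lem:basic} with $P=0$ gives
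\begin{equation}\label{rows}
\Bigl\|\Bigl(\sum_{k<K}v_{k,i}^2\Bigr)^{1/2}\Bigr\|_{p'}\le1,
\end{equation}
where powers of vectors are taken entrywise. Define
\[
\mu_{k,i}=\begin{cases}
\|v_{k,i}\|_{p'},&p\ge2,\\[2pt]
\bigl(\sum_j(v_{k,i})_j^2\,\sigma_j^{2-p}\bigr)^{1/2},&p<2,
\end{cases}
\qquad\quad
\pi_k=\Bigl(\sum_i\tau_i\mu_{k,i}^2\Bigr)^{1/2}.
\]
Then $\sum_{k<K}\mu_{k,i}^2\le1$ for each $i$. For $p\ge2$ this follows from \eqref{rows} and Minkowski's inequality, as $p'\le2$. For $p<2$ it follows from \eqref{rows}, $\|\sigma\|_p\le1$ and H\"older's inequality with the exponents $p'/2$ and $p/(2-p)$. Consequently,
\begin{equation}\label{pi}
\sum_{k<K}\pi_k^2\le\|\tau\|_1\le1.
\end{equation}

Next consider either move of iteration $k$, with displacement $(\xi,\eta)$ and increase $\theta$ of $\Theta$. We claim that
\begin{equation}\label{claim}
|v_{k,i}^T\xi|\le4\sqrt2\,\kappa_p\,\theta^{1/\bar p}\mu_{k,i},\qquad
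\sum_i|\eta_i|\,\mu_{k,i}\le4\sqrt2\,\e\,\kappa_{\hat r}\,\theta^{1/2}\pi_k.
\end{equation}
For $a\ge0$ and $a_+=\sqrt{a^2+d^2}$, superadditivity and concavity of $u\mapsto u^{t/2}$ give, respectively,
\[
|d|^t\le a_+^t-a^t\quad(t\ge2),\qquad
d^2a_+^{t-2}\le2(a_+^t-a^t)\quad(1\le t\le2).
\]
We apply these inequalities to the coordinates of the normalized memory, omitting coordinates that do not move. The memory never decreases, so in the second inequality $a_+$ on the left may be replaced by its value after $K$ iterations. This yields
\[
\|\xi\|_p^p\le(4\kappa_p)^p\theta\quad(p\ge2),\qquad
\sum_j\xi_j^2\sigma_j^{p-2}\le2(4\kappa_p)^2\theta\quad(p<2),
\]
and $\sum_i\eta_i^2/\tau_i\le2(4\e\kappa_{\hat r})^2\theta$. The H\"older and Cauchy--Schwarz inequalities now give \eqref{claim}.

By construction, $A_{k+1}$ agrees with $A$ on $\xi_k$ and $\xi_k'$. For either of these vectors $\xi$, entry $i$ of $(A-A_k)\xi$ is therefore $\kappa_pv_{k,i}^T\xi$. From \eqref{err} and \eqref{claim},
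\[
E_K\le32\,\e\,\gamma\,\kappa_p^2\kappa_{\hat r}\sum_{k<K}\pi_k
\Bigl[\theta_k^{1/\bar p}(\theta_k')^{1/2}+(\theta_k')^{1/\bar p}\theta_k^{1/2}\Bigr].
\]
By \eqref{theta}, \eqref{pi} and $\bar p\ge2$,
\begin{align*}
\sum_{k<K}\pi_k\theta_k^{1/\bar p}(\theta_k')^{1/2}
&\le(4/N)^{1/\bar p}\sqrt2\le2\sqrt2\,N^{-1/\bar p},\\
\sum_{k<K}\pi_k(\theta_k')^{1/\bar p}\theta_k^{1/2}
&\le\frac2{\sqrt N}\Bigl(\sum_{k<K}(\theta_k')^{2/\bar p}\Bigr)^{1/2}
\le\frac2{\sqrt N}\bigl(N^{1-2/\bar p}\,2^{2/\bar p}\bigr)^{1/2}\le2\sqrt2\,N^{-1/\bar p}.
\end{align*}
Since $128\sqrt2\,\e<500$, we conclude that $E_K\le1$.

Lemma~\ref{lem:boot} now applies. In particular, \eqref{theta} holds with $K=N$. Every iteration with $\gamma_k<\gamma$ has $\theta_k=4/N$, so there are at most $N/2$ of them. Hence $\sum_{k<N}\gamma_k\ge\gamma N/2$, and
\[
\gap(\bar w_N)\le\frac6{\gamma N}
=\frac{24000\,\nu_x^2\max\{2,\ln m\}}{N^{1+1/\bar p}}
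\le\frac{9000\,\nu_x^2\nu_y}{N^{1+1/\bar p}}.
\]
For $p=1$, the replacement leaves $\bar p=2$ unchanged, and its factor $\e$ is absorbed in $\nu_x^2$.
\end{proof}

Theorem~\ref{thm:all} gives the exponent $\alpha$ when $r>1$ and when $(p,r)=(\infty,1)$. Theorem~\ref{thm:fast} gives it in all the remaining cases. Both bound $\varepsilon^*(2N)$, so together with Theorem~\ref{thm:lower} they prove \eqref{main}.

\subsection{General norms}

The UMD constant $\beta_X$ of a norm $\|\cdot\|_X$ is the least number such that
\[
\E\Bigl\|\sum_k\epsilon_k(x_k-x_{k-1})\Bigr\|_X^2\le\beta_X^2\,\E\|x_M\|_X^2
\]
for all martingales $x_1,\dots,x_M$, with $x_0=0$, and all signs $\epsilon_k$. In the next proof a minimax argument replaces the explicit proximal term. The passage from worst case inputs to a prior is familiar from online learning, see, e.g., \cite{BDKP15}. The extrapolation is that of \cite{MT20}.

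\begin{theorem}\label{thm:umd}
Let $\|\cdot\|_X$ and $\|\cdot\|_Y$ be norms on $\R^n$ and $\R^m$. Let $\Omega\ni0$ be a closed convex subset of the product of their unit balls, and let $G$ be continuous and monotone. For every $N\ge1$ there is a deterministic method with $N-1$ calls such that
\[
\gap(\bar w)\le\frac{2\beta_X\beta_Y}{N}
\]
for every $A$ satisfying $|y^TAx|\le\|x\|_X\|y\|_Y$ for all $x,y$.
\end{theorem}

\begin{proof}
A \emph{rule} is a family of maps $z_k:(\R^{n+m})^k\to\Omega$, $k=1,\dots,N$. The rules form a product of copies of $\Omega$, which is convex, and compact in the product topology. A \emph{scenario} is a tuple $\omega=(g_1,\dots,g_N,w)$ with $g_k\in\R^{n+m}$ and $w\in\Omega$.

Given a rule and a scenario, put $z_0=0$, $z_k=z_k(g_1,\dots,g_k)$, $z_{N+1}=w$ and $d_k=z_k-z_{k-1}=(\xi_k,\eta_k)$. With independent uniform signs $\epsilon_k$, define
\[
\rho_X^2=\E_\epsilon\Bigl\|\sum_{k=1}^{N+1}\epsilon_k\xi_k\Bigr\|_X^2,\qquad
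\rho_Y^2=\E_\epsilon\Bigl\|\sum_{k=1}^{N+1}\epsilon_k\eta_k\Bigr\|_Y^2,
\]
and
\[
\Phi_\omega=\sum_{k=1}^N(z_k-w)^T\bigl(G(w)+g_k\bigr)
+\frac{\beta_Y}{\beta_X}\rho_X^2+\frac{\beta_X}{\beta_Y}\rho_Y^2.
\]
For each $\omega$, this is a continuous convex function of finitely many coordinates of the rule.

Let $\omega$ be random with finitely many values. Consider the rule $z_k=\E[w\mid g_1,\dots,g_k]$, extended by $0$ off the support. By monotonicity,
\[
\E\,(z_k-w)^T\bigl(G(w)+g_k\bigr)\le\E\,(z_k-w)^T\bigl(G(z_k)+g_k\bigr)=0.
\]
Moreover, $z_1,\dots,z_{N+1}$ is a martingale in $\Omega$, so $\E\rho_X^2\le\beta_X^2$ and $\E\rho_Y^2\le\beta_Y^2$. Thus $\E\Phi_\omega\le2\beta_X\beta_Y$. By the minimax theorem, for every finite set of scenarios there is a rule with $\Phi_\omega\le2\beta_X\beta_Y$ on that set. By compactness, one rule has this property for all scenarios.

Run this rule with $g_k=J(z_{k-1}+d_{k-1})$, where $d_0=0$. This needs calls only at $z_1,\dots,z_{N-1}$. Fix $w\in\Omega$. Skew-symmetry of $J$ and summation by parts give
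\begin{align*}
\sum_{k=1}^N(z_k-w)^T(Jw-g_k)
&=\sum_{k=1}^N(z_k-w)^TJ(d_k-d_{k-1})=-\sum_{k=1}^Nd_{k+1}^TJd_k\\
&=\sum_{k=1}^N\eta_{k+1}^TA\xi_k-\sum_{k=1}^N\eta_k^TA\xi_{k+1}.
\end{align*}
The first of the last two sums equals
$\E_\epsilon\bigl(\sum_{k\le N}\epsilon_k\eta_{k+1}\bigr)^TA\bigl(\sum_{k\le N}\epsilon_k\xi_k\bigr)$.
Its absolute value is at most $\rho_X\rho_Y$, because by Jensen's inequality omitting a term does not increase $\rho_X$ or $\rho_Y$. The same holds for the second sum. Since $2\rho_X\rho_Y\le(\beta_Y/\beta_X)\rho_X^2+(\beta_X/\beta_Y)\rho_Y^2$, we obtain
\[
\sum_{k=1}^N(z_k-w)^TF(w)\le\Phi_\omega\le2\beta_X\beta_Y.
\]
The mean $\bar w$ of $z_1,\dots,z_N$ therefore has the stated gap.
\end{proof}

For $1<p<\infty$, the Schatten $p$-norms have UMD constants $O(\max\{p,p'\})$ in every dimension \cite{Ran02,HNVW16}. By the comparison in Section~\ref{sec:end}, the constant is $O(\ln d)$ for the spectral and nuclear norms of $d\times d$ matrices, and $O(\ln n)$ for $\ell_\infty^n$.

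Consider a box-spectraplex game with the coupling $\tr\bigl(Y\sum_ix_iS_i\bigr)$, where $S_1,\dots,S_n$ are symmetric $d\times d$ matrices. Theorem~\ref{thm:umd} gives the gap $O(L\ln n\ln d/N)$ after $N$ applications of $x\mapsto\sum_ix_iS_i$ and its adjoint, where
\[
L=\max_{\|x\|_\infty\le1}\Bigl\|\sum_ix_iS_i\Bigr\|_{\mathrm{op}}\le\Bigl\|\sum_i|S_i|\Bigr\|_{\mathrm{op}}.
\]
The right side is the constant used in \cite{JT23}. The matrices $|S_i|=(S_i^2)^{1/2}$ are not needed here.

\section{Concluding remarks}

The exact ergodic bound of the relaxed PPA is tied to a quadratic metric. For bilinear couplings of $\ell_p$ balls, the power of the dimension that such a metric introduces is not inherent in the problem. A proximal term that stores one additional number per coordinate removes it. Together with a learned model of the matrix when one block lies in an $\ell_1$ ball, this gives the optimal exponent of deterministic methods in high dimension for every pair $(p,r)$.

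Several points remain open. We have not determined the best constants, or the best powers of the logarithms for the exponents $1$ and $\infty$. The lower bound is proved only for deterministic methods. Finally, all bounds count products with $A$ and $A^T$. The subproblems in Theorem~\ref{thm:all} involve no matrix, but those in Theorem~\ref{thm:fast} involve the stored model $A_k$, and the method of Theorem~\ref{thm:umd} is only shown to exist. An explicit proximal term for the Schatten norms would turn the last result into an algorithm for box-spectraplex games.

\end{document}
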